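# A Square-Root Barrier for the Directed Krasnosel'skiĭ-Mann Iteration on an Unbounded Parameter Strip

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we ask whether a directed (heavy-ball) term can accelerate the Krasnosel'skiĭ-Mann iteration in real Hilbert spaces. The parameters are fixed in advance and may depend on the number $N$ of steps. We allow relaxation parameters $\alpha_k\ge0$ of any size and directed factors $\beta_k\in[-b,1-b]$, subject to $\alpha_k+\beta_k+b\ge\varepsilon$, where $0<\varepsilon\le b\le1$ and $\varepsilon\le1/4$. For every such choice, we prove that the worst-case residual of the last iterate over all non-expansive operators is at least $N^{-1/2}(\varepsilon/\ln N)^C$, with an absolute constant $C$. For fixed $\varepsilon$, the plain iteration is therefore optimal in this range up to logarithms. The obstruction is nonlinear: for $b=1$ and even $N$, the same range contains parameters with the optimal residual $2/(N+1)$ on affine operators.

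**Keywords** Non-expansive operator, Krasnosel'skiĭ-Mann iteration, Negative momentum, Long steps, Lower bound

**2020 MSC classification:** 47H09, 47J25, 90C60.

## 1 Introduction

Many splitting methods in optimization amount to finding a fixed point of a non-expansive operator $T$.

The standard tool is the Krasnosel'skiĭ-Mann (KM) iteration [12, 17]. Started at distance one from a fixed point, it guarantees a residual $\|x_N-T(x_N)\|$ of order $N^{-1/2}$. Halpern's iteration, which keeps the initial point as an anchor, guarantees $2/(N+1)$ [13], and this is optimal [18].

The works [4, 6, 5] add the term $\beta_k(x_k-x_{k-1})$ to the KM iteration in order to speed it up. The resulting method was first called accelerated and later, in [5], directed. These works give conditions on nonnegative $\beta_k$ for weak convergence. They do not decide whether some choice of parameters improves the order $N^{-1/2}$.

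Two devices make such an improvement plausible. Negative momentum stabilizes rotating dynamics [8, 21], and occasional very long steps accelerate gradient descent [1] as well as the extragradient method on biaffine problems [22]. Indeed, Proposition 3.1 below shows that the two together make the directed KM iteration exactly optimal on affine operators.

The purpose of this article is to prove that this gain disappears on general non-expansive operators. Let $0<\varepsilon\le b\le1$ and $\varepsilon\le 1/4$, and let the parameters be chosen in advance with $\alpha_k\ge0$, $-b\le\beta_k\le1-b$ and $\alpha_k+\beta_k+b\ge\varepsilon$. Theorem 4.1 states that the worst-case residual of $x_N$ is at least
$$N^{-1/2}\,(\varepsilon/\ln N)^{C}.$$
No upper bound on $\alpha_k$, monotonicity of the parameters, or boundedness of the intermediate iterates is assumed.

The closest lower bounds known to us concern other settings. The order $N^{-1/2}$ is obtained in [9] for stationary methods on monotone problems, by means of affine examples. For convex minimization, [10] treats the heavy-ball method with constant parameters. Schedules for gradient descent are treated in [15], and schedules with momentum in $[0,1)$ in [16].

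We share with [10] the plan of playing linear examples against nonlinear instability, and with [15, 16] the idea of multiplying the effects of several long steps. However, we do not construct a hard nonlinear operator. We read the dual multipliers of performance estimation [7, 20] as the conductances of an electrical network, and we use the maximum principle in this network to restrict the parameters.

## 2 Preliminaries

In this section, we fix the notation and collect the classical results that we need.

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. An operator $T:\mathcal H\to\mathcal H$ is non-expansive if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$. The directed KM iteration is
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k)+\beta_k(x_k-x_{k-1}),\qquad x_{-1}:=x_0. \tag{1}$$
Following [5], where $\beta_k$ is written as $(1-\alpha_k)\delta_k$, we call $\beta_k$ a *directed factor*. The assumptions of [5] imply
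$$\varepsilon\le\alpha_k\le1-\varepsilon,\qquad 0\le\beta_{k-1}\le\beta_k\le1-\varepsilon. \tag{2}$$

**Lemma 2.1** (Kirszbraun [11]) *A non-expansive map from a finite subset of $\mathcal H$ into $\mathcal H$ extends to a non-expansive operator on $\mathcal H$.*

Next we recall some facts on networks. Intervals of indices consist of integers. Let $c_{ij}=c_{ji}>0$ be given for distinct $i,j\in\{*,0,\dots,N\}$. For $f,g\in\mathbb R^{N+1}$, we put $f_*=g_*=0$ and
$$\mathcal E(f,g):=\sum_{\{i,j\}}c_{ij}(f_i-f_j)(g_i-g_j),\qquad \|f\|:=\mathcal E(f,f)^{1/2}.$$
Norms and orthogonality in $\mathbb R^{N+1}$ always refer to $\mathcal E$. Inequalities and scalar functions are applied entrywise. We write $\mathbf 1$ for the vector of ones and $V_s$ for the space of vectors vanishing on $[0,s)$.

**Lemma 2.2** (cf. [14, Chapter 2])

(a) *If $\varphi:\mathbb R\to\mathbb R$ is $\kappa$-Lipschitz and $\varphi(0)=0$, then $\|\varphi(f)\|\le\kappa\|f\|$. Also, $\|\min\{f,g\}\|\le\|f\|+\|g\|$.*

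(b) *Let $\emptyset\ne B\subset[s,N]$, and let $U_B$ be the orthogonal complement in $V_s$ of the vectors vanishing on $B$. For $i\in B$, let $\chi^i\in U_B$ equal $1$ at $i$ and $0$ on the rest of $B$. The orthogonal projection of $f\in V_s$ onto $U_B$ is $\sum_{i\in B}f_i\chi^i$. Moreover, $\chi^i\ge0$, the vector $v_B:=\sum_{i\in B}\chi^i$ satisfies $v_B\le\mathbf 1$, and there is a probability vector $\pi$ on $B$ such that*
$$\mathcal E(v_B,f)=\|v_B\|^2\,\pi(f)\quad\text{for }f\in V_s,\qquad \pi(f):=\sum_{i\in B}\pi_if_i. \tag{3}$$

Part (a) is checked edge by edge. The inequalities in (b) are the maximum principle, and $\pi_i$ is proportional to $\sum_jc_{ij}(1-(v_B)_j)$. We call $v_B$ the *potential* of $B$ in $V_s$.

Finally, we record three standard results. The singular values of a matrix $Z$ are denoted by $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$.

**Lemma 2.3**

(a) [2] *For complex square matrices, $\sigma_{i+j-1}(Z+Z')\le\sigma_i(Z)+\sigma_j(Z')$ and $\sigma_i(ZZ')\le\sigma_1(Z)\sigma_i(Z')$. The eigenvalues $z_i$ of $Z$ satisfy $\prod_i(1+|z_i|^2)\le\prod_i(1+\sigma_i(Z)^2)$.*

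(b) (Markov's inequality [3]) *A real polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le2n^2t_0^{-1}\max_{[0,t_0]}|p|$ for every $t_0>0$.*

(c) (Two-constants theorem [19]) *Let $\Omega\subset\mathbb C$ be a bounded domain, $\Gamma\subset\Omega$ a nondegenerate closed segment, and $\nu_0\in\Omega\setminus\Gamma$. There is $\kappa\in(0,1)$ such that $|g(\nu_0)|\le(\max_\Gamma|g|)^\kappa(\sup_\Omega|g|)^{1-\kappa}$ for every bounded holomorphic $g$ on $\Omega$.*

## 3 Directed KM iteration with signed factors

In this section, we state our assumptions and show that they permit optimal acceleration on affine operators.

Fix $N\ge2$ and $0<\varepsilon\le b\le1$ with $\varepsilon\le1/4$. For $k=0,\dots,N-1$, we assume that
$$\alpha_k\ge0, \tag{4}$$
$$-b\le\beta_k\le1-b, \tag{5}$$
$$\alpha_k+\beta_k+b\ge\varepsilon. \tag{6}$$
Thus $(\alpha_k,\beta_k)$ ranges over an unbounded strip with one small corner removed.

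**Algorithm 3.1** directed KM iteration with signed factors

1: Before $T$ is given, choose $(\alpha_k,\beta_k)_{0\le k<N}$ satisfying (4)-(6).

2: Given $T$ and $x_{-1}=x_0\in\mathcal H$, compute $x_1,\dots,x_N$ by (1). Return $x_N$.

The *worst-case residual* of the chosen parameters is
$$R:=\sup\frac{\|x_N-T(x_N)\|}{\|x_0-z\|},$$
where the supremum is over all non-expansive $T$, all fixed points $z$ of $T$, and all $x_0\ne z$. For $\alpha_k\equiv1/2$ and $\beta_k\equiv0$, the residuals are nonincreasing and their squares sum to at most $4\|x_0-z\|^2$. Hence $R\le2/\sqrt{N+1}$ for the plain KM iteration.

The assumptions (4)-(6) cover the following cases.

(i) Arbitrary $\alpha_k\ge0$, with $\beta_k\in[-b_1,b_2]$, where $b_1,b_2\ge0$ and $b_1+b_2\le1-\varepsilon$. Here $b=1-b_2$. This includes (2).

(ii) Arbitrary $\alpha_k\ge\varepsilon$, with $\beta_k\in[-1,0]$. Here $b=1$.

(iii) The pairs $(\gamma_j,0)$ and $(\eta_j,-1)$ in alternation, with $\gamma_j\ge0$ and $\eta_j\ge\varepsilon$. Again $b=1$. With $F=I-T$, this is the extragradient method with two independent step sizes:
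$$x_{2j-1}=x_{2j-2}-\gamma_jF(x_{2j-2}),\qquad x_{2j}=x_{2j-2}-\eta_jF(x_{2j-1}). \tag{7}$$

The next observation uses the classical device of reading step sizes from the zeros of an optimal polynomial [23]; compare also [22].

**Proposition 3.1** *Let $N$ be even, and take $\eta_j=1$ and $\gamma_j=1/\bigl(4\sin^2\frac{\pi j}{N+1}\bigr)$ in (7), for $j=1,\dots,N/2$. If $T$ is affine and non-expansive with a fixed point $z$, then*
$$\|x_N-T(x_N)\|\le\frac{2\|x_0-z\|}{N+1}.$$

*Proof* Write $T(x)=z+S(x-z)$ with $S$ linear. The $j$th double step multiplies $x-z$ by
$$S+\gamma_j(I-S)^2=\gamma_j\Bigl(S^2-2\cos\tfrac{2\pi j}{N+1}\,S+I\Bigr).$$
The product of these polynomials has degree $N$, equals $1$ at $1$, and vanishes at the other $(N+1)$th roots of unity. So it equals $(I+S+\dots+S^N)/(N+1)$, and
$$x_N-T(x_N)=\frac{(I-S^{N+1})(x_0-z)}{N+1}.$$
This gives the claim. □

Table 1 compares this with the result of the next section.

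Table 1: Order of the worst-case residual, for fixed $\varepsilon$ and even $N$

| Method | Affine $T$ | All non-expansive $T$ |
|---|---|---|
| KM iteration, $\alpha_k\equiv1/2$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Algorithm 3.1, $b=1$, best parameters | $N^{-1}$ | $N^{-1/2}$ up to logarithms |
| Halpern's iteration [13, 18] | $N^{-1}$ | $N^{-1}$ |

**Remark 3.1** By Proposition 3.1, affine examples alone cannot prove Theorem 4.1.

## 4 Lower bound

In this section, we bound the worst-case residual of Algorithm 3.1 from below.

We may assume throughout that $R\le1$. This yields a network, from which we deduce that long steps in close succession are rare. Only then do we test the iteration on a plane rotation.

Put $\Lambda:=\varepsilon^{-1}\ln N>2$. We call a quantity *moderate* if it is at most $\Lambda^C$ for an absolute constant $C$. Absolute constants, $\ln N$, $1/\varepsilon$ and $1/b$ are moderate, and so are sums and products of two moderate quantities.

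For $j\le k$, set
$$p_{jk}:=\sum_{i=j}^{k-1}\beta_{j+1}\cdots\beta_i,\qquad q_{jk}:=p_{jk}+\frac{\beta_{j+1}\cdots\beta_k}{b},\qquad m_{kj}:=\frac{\alpha_j|\beta_{j+1}\cdots\beta_k|}{b},$$
where $k\le N$ in the first definition and $k<N$ in the other two. Empty products equal $1$. Define the $(N+1)\times(N+1)$ matrix $H$ by $H_{kj}:=\alpha_jp_{jk}$ for $j<k$, and $H_{kj}:=0$ otherwise. With $r_j:=x_j-T(x_j)$, the iteration (1) reads
$$x_k=x_0-\sum_{j<k}H_{kj}r_j. \tag{8}$$

**Lemma 4.1**

(a) *$0\le p_{jk},q_{jk}\le1/b$. In particular, $0\le H_{kj}\le\alpha_j/b$ for $j<k$.*

(b) *For $j\le l\le k$,*
$$p_{jk}=(1-bp_{lk})p_{jl}+bp_{lk}q_{jl},\qquad q_{jk}=(1-bq_{lk})p_{jl}+bq_{lk}q_{jl},$$
*whenever the terms are defined. Hence $|H_{kj}-H_{k'j}|\le m_{lj}$ for $j<l<N$ and $k,k'\ge l$.*

(c) *For $j<k$, either $H_{kj}\ge\varepsilon\alpha_j/2$, or $j+1<k$ and $H_{k,j+1}\ge\varepsilon/4$.*

*Proof* For $j<k-1$, we have $p_{jk}=1+\beta_{j+1}p_{j+1,k}$, and $p_{k-1,k}=1$, $p_{kk}=0$. The numbers $q_{jk}$ obey the same recursion for all $j<k$, with $q_{kk}=1/b$. By (5), the map $x\mapsto1+\beta_{j+1}x$ sends $[0,1/b]$ into itself. This proves (a).

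Splitting the sums at $l$ gives $p_{jk}=p_{jl}+\beta_{j+1}\cdots\beta_l\,p_{lk}$ and $q_{jk}=p_{jl}+\beta_{j+1}\cdots\beta_l\,q_{lk}$, which is (b).

For (c), suppose that $p_{jk}<\varepsilon/2$. Then $j+1<k$ and $\beta_{j+1}p_{j+1,k}<-1+\varepsilon/2$. Thus $p_{j+1,k}\ge1/2$ and, by (a), $\beta_{j+1}+b<\varepsilon/2$. By (6), $\alpha_{j+1}\ge\varepsilon/2$. □

Put $\ell(s,t):=\sum_{s\le j<t}\min\{\alpha_j,1\}$. Since $H_{j+1,j}=\alpha_j$, part (c) gives
$$(H+H^2)_{kj}\ge\frac{\varepsilon\alpha_j}{4}\quad(j<k),\qquad \sum_{t\le j<k}H_{kj}\ge\frac\varepsilon8\,\ell(t,k). \tag{9}$$

The first assertion of the next lemma is the usual duality of performance estimation [7, 20].

**Lemma 4.2** *There are $c_{ij}>0$ such that the symmetric form*
$$Q(f,g):=\mathcal E(f,g)+\mathcal E(f,Hg)+\mathcal E(Hf,g)$$
*is positive semidefinite. Moreover, for all $f$ and all $j<N$,*
$$\|Hf\|\le N\|f\|,\qquad |f_N|\le N\|f\|,\qquad \|\mathbf 1\|\le N^2,\qquad \alpha_j|f_j|\le\frac{8N^3}{\varepsilon}\|f\|. \tag{10}$$

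*Proof* For $(\xi,r)\in\mathbb R\times\mathbb R^{N+1}$, put $x=\xi\mathbf 1-Hr$ and $x_*=r_*=0$. Consider the quadratic forms
$$r_N^2-2\xi^2\qquad\text{and}\qquad (x_i-x_j)^2-(x_i-r_i-x_j+r_j)^2,\quad i\ne j\in\{*,0,\dots,N\}.$$
Suppose that some positive semidefinite matrix of trace one has a nonnegative trace pairing with all of them. It is the Gram matrix of vectors $\xi,r_0,\dots,r_N\in\mathcal H$. By Lemma 2.1, there is a non-expansive $T$ with $T(0)=0$ and $T(x_i)=x_i-r_i$. By (8), the $x_i$ are the iterates started at $\xi$.

If $\xi=0$, then all $r_i$ vanish, contradicting the trace condition. If $\xi\ne0$, then $R\ge\sqrt2$, contradicting $R\le1$.

So the compact convex set of these pairings misses the nonnegative orthant. By strict separation, some nonnegative combination of the forms is negative definite. After a small perturbation and a rescaling, the first coefficient is $1$ and the others, called $c_{ij}$, are positive. This says that
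$$r_N^2-2\xi^2+2\xi\,\mathcal E(r,\mathbf 1)-Q(r,r)\le0.$$
Maximizing over $\xi$ gives
$$Q(r,r)\ge r_N^2+\tfrac12\mathcal E(r,\mathbf 1)^2. \tag{11}$$

Take an orthonormal basis $g^0,\dots,g^N$ with $g^s\in V_s$. Since $HV_s\subset V_{s+1}$, the matrix of $H$ in this basis is strictly lower triangular. So the matrix of $Q$ has unit diagonal, and its entries below the diagonal are those of $H$. These have modulus at most $1$, because $Q$ is positive semidefinite.

Hence $\|Hf\|\le N\|f\|$ and $Q(f,f)\le(N+1)\|f\|^2$. Together with (11), this gives the first three bounds in (10). Finally, by (9),
$$\tfrac\varepsilon4\alpha_j|f_j|\le\bigl((H+H^2)|f|\bigr)_N\le2N^3\|f\|.$$
The proof is complete. □

We fix this network from now on. By (10),
$$\sum_jH_{Nj}\le N^4,\qquad H_{kj}\le\alpha_j/b\le\bar H:=8N^5/\varepsilon^2\quad(j<k). \tag{12}$$

The next lemma separates early indices from later ones by a vector of controlled norm.

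**Lemma 4.3** *There is a moderate $L\ge1$ with the following property. Let $0\le s\le t\le N$, where $s=0$ or $\ell(s,t)\ge L$. Then some $f\in V_s$ satisfies $0\le f\le\mathbf 1$, $f=1$ on $[t,N]$, and $\|f\|\le e^L$.*

*Proof* For $s=0$, take $f=\mathbf 1$. Let $s\ge1$. For $j<s$, put
$$a_j:=\sum_{i\le j}\alpha_ip_{ij}=(H\mathbf 1)_j,\qquad a_j':=\sum_{i\le j}\alpha_iq_{ij},\qquad h_j:=\min_{k\ge s}H_{kj},$$
and let $\vartheta:=\min_{k\ge s}\sum_{j<s}H_{kj}$. By Lemma 4.1(a,b), $\min\{a_j,a_j'\}\le\vartheta$. Hence $d_j:=\vartheta-a_j'\ge0$ for all $j$ in
$$S:=\{j<s:\ a_j>\vartheta\}.$$

Let $j<i$ belong to $S$, and put $\theta:=bq_{ji}\in[0,1]$. Lemma 4.1(b) gives
$$a_i'-\alpha_i/b\ge(1-\theta)a_j+\theta a_j'\ge\vartheta-\theta d_j,$$
that is,
$$d_i+\alpha_i/b\le\theta d_j\le d_j. \tag{13}$$
If $d_j<2d_i$, then $\theta>1/2$, and so $q_{ji}\ge p_{ji}/2$. For $k\ge s$, the number $p_{jk}$ is a convex combination of $p_{ji}$ and $q_{ji}$. Therefore
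$$H_{ij}\le2h_j\qquad\text{if } j<i \text{ lie in } S \text{ and } d_j<2d_i. \tag{14}$$

Define $f^1:=\min\{\mathbf 1,(H\mathbf 1-\vartheta)_+\}$ and
$$\Psi_n:=\sum_{j<s}h_jf^n_j,\qquad f^{n+1}:=\min\{f^n,\ (Hf^n-\Psi_n-1)_+\}.$$
These vectors decrease and vanish on $[0,s)\setminus S$. By Lemma 2.2(a) and (10), $\|f^n\|\le N^2(N+1)^n$.

Let $k_n$ be the first index at which $f^n\ne0$, with $k_n=\infty$ if there is none. Suppose that $k_{n+1}<s$. Then $k_n<k_{n+1}$, both lie in $S$, and we have $d_{k_{n+1}}\le d_{k_n}$ and $\Psi_{n+1}\le\Psi_n$. If $d_{k_{n+1}}>d_{k_n}/2$, then (13) and (14) give
$$\Psi_n+1<(Hf^n)_{k_{n+1}}\le2\sum_{j<k_{n+1}}h_jf^n_j\le2(\Psi_n-\Psi_{n+1}),$$
so $\Psi_{n+1}+1\le(\Psi_n+1)/2$. In either case, the product $d_{k_n}(\Psi_n+1)$ is at least halved.

By (12), this product is at most $2N^8$ for $n=1$. It exceeds $1$ as long as $k_{n+2}<s$, because telescoping (13) gives
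$$1<(Hf^{n+1})_{k_{n+2}}\le\sum_{j\in S,\ j>k_n}\alpha_j/b\le d_{k_n}.$$
Consequently, $f^{n_0}\in V_s$ for $n_0:=\lceil8\log_2N\rceil+4$.

Put $t_0:=s$, and let $t_n$ be the least index with $\ell(t_{n-1},t_n)\ge16/\varepsilon$. If $L\ge n_0(16/\varepsilon+1)$, then $t_{n_0}\le t$. By (9) and the definition of $\vartheta$, we have $f^1=1$ on $[t_1,N]$. If $f^n=1$ on $[t_n,N]$ and $k\ge t_{n+1}$, then
$$(Hf^n)_k-\Psi_n\ge\sum_{t_n\le j<k}H_{kj}\ge2.$$
So $f^{n+1}=1$ on $[t_{n+1},N]$. Thus $f=f^{n_0}$ works for a suitable moderate $L$. □

Our assumptions allow $\beta_k=-1$ at every step. The next lemma shows that $R\le1$ nevertheless forces old residuals to lose their influence on the direction.

**Lemma 4.4** *There is a moderate integer $W\ge1$ such that $m_{kj}\le(N^2\bar H)^{-1}$ whenever $k-j\ge W$.*

*Proof* Let $[s,e]\subset[0,N-1]$ be an interval on which $\beta_k<-1+\varepsilon/8$. By (6), $\alpha_k\ge7\varepsilon/8$ there. We claim that $e-s$ is moderate.

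Put $t:=s+\lceil2L/\varepsilon\rceil$. We may assume that $e\ge t+2$. Take $f$ from Lemma 4.3. Its values miss an open subinterval of $(0,1)$ of length $1/(t-s+1)$. Composing $f$ with a linear ramp across this gap gives the indicator $g$ of a set $D$, where
$$[t,N]\subset D\subset[s,N],\qquad \|g\|\le(t-s+1)e^L.$$

Let $j:=\min D$. By (9), $g':=\min\{\mathbf 1,8\varepsilon^{-2}(H+H^2)g\}$ is the indicator of $(j,N]$. So $u:=(g-g')_+$ is the indicator of $\{j\}$, and $\|u\|\le e^{L'}$ for a moderate $L'$.

Let $y:=(I+H)^{-1}u$. Since $Q(y,y)\ge0$, we have $\|y\|^2\le2\mathcal E(y,u)$, and so $\|y\|\le2e^{L'}$. The vector $-Hy=y-u$ is generated by (8) from $x_0=0$ and the residuals $y_k$. Hence $z_k:=(-1)^{k-j}(y-u)_k$ satisfies $z_j=0$, $z_{j+1}=\alpha_j$, and
$$z_{k+1}=(\alpha_k-1-\beta_k)z_k-\beta_kz_{k-1}\qquad(j<k<e).$$
The two coefficients are at least $3\varepsilon/4$ and $1-\varepsilon/8$. By induction and (10),
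$$\frac{\varepsilon^2}{4}\Bigl(1+\frac\varepsilon2\Bigr)^{(e-j-2)/2}\le z_e=|y_e|\le\frac{32N^3e^{L'}}{\varepsilon^2}.$$
Since $j\le t$, this proves the claim.

Now $|\beta_k|\le1$ and $\beta_k\le1-\varepsilon$ for all $k$. So there is a moderate integer $n$ such that any $n$ consecutive indices include one with $|\beta_k|\le1-\varepsilon/8$. Thus $m_{kj}\le\bar H(1-\varepsilon/8)^{\lfloor(k-j)/n\rfloor}$. Since $\ln\bar H$ is moderate, the lemma follows. □

For $\tau\ge1$, put $A_\tau:=\tau+2(L+1)/\varepsilon$. Below, the trace of $Q$ on a subspace is taken in an orthonormal basis.

**Lemma 4.5** *There is a moderate integer $J$ such that every interval $\mathcal I\subset[0,N-1]$ with at most $\tau$ elements admits an index $s\le\min\mathcal I$ with the following properties, all potentials being taken in $V_s$.*

(a) *For nonempty $B,B'\subset\mathcal I$,*
$$Q(v_B,v_B)\le A_\tau\|v_B\|^2,\qquad \mathcal E(v_{B'},v_B+Hv_B)\le A_\tau\|v_B\|\|v_{B'}\|. \tag{15}$$

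(b) *Suppose that each of $B_1,\dots,B_n\subset\mathcal I$ contains an index $j$ with $\alpha_j\ge\varepsilon/N$, and that $\|v_{B_{i+1}}\|\le\|v_{B_i}\|/2$ for $i<n$. Then $n\le J$.*

*Proof* Let $t:=\min\mathcal I$. Take the largest $s$ with $\ell(s,t)\ge L$, or $s=0$ if there is none. Then $\ell(s,t)\le L+1$.

By Lemma 2.2(b), for nonempty $D\subset[s,N]$, the trace of $Q$ on $U_D$ is
$$|D|+2\sum_{i\in D}(H\chi^i)_i=|D|+2\sum_{j\notin D}\sum_{i\in D}H_{ij}\chi^i_j. \tag{16}$$
Take $D:=\mathcal I\cup\{j\in[s,t):\alpha_j\ge1\}$. Only the indices $j\in[s,t)$ with $\alpha_j<1$ contribute to the last double sum, and each contributes at most $\alpha_j/b$. So the trace is at most $A_\tau$.

Since $Q$ is positive semidefinite and $v_B\in U_D$, the first bound in (15) follows. By (3), $\mathcal E(v_B,Hv_{B'})\ge0$. Hence the left side of the second bound is at most $Q(v_B,v_{B'})$, and the Cauchy-Schwarz inequality for $Q$ completes (a).

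For (b), note that $v_{B_i}$ is the projection onto $U_{B_i}$ of the vector given by Lemma 4.3. Together with the last bound in (10), this gives
$$\varepsilon^2/(8N^4)\le\|v_{B_i}\|\le e^L.$$
The logarithm of the ratio of these bounds is moderate. □

Put $\omega_l:=\sum_{j<l}m_{lj}$. By Lemma 4.1(b), it bounds the total variation, from step $l$ on, in the weights of the earlier residuals.

**Lemma 4.6** *Let $\tau_0:=(J+1)W$. There is a moderate $\bar\omega$ such that every interval of $\tau_0$ indices in $[0,N-1]$ contains an index $l$ with $\omega_l\le\bar\omega$.*

*Proof* Apply Lemma 4.5 to the interval, and write $A:=A_{\tau_0}$. For $j<k$ in it, (3) and (15) give
$$H_{kj}\|v_{\{k\}}\|\le A\|v_{\{j\}}\|.$$
We use this for the pair $(j,k)$ in the first case of Lemma 4.1(c), and for the pairs $(j,j+1)$ and $(j+1,k)$ in the second case. In both cases,
$$\varepsilon\alpha_j\|v_{\{k\}}\|\le4A^2\|v_{\{j\}}\|.$$

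By Lemma 4.5(b), at most $J$ indices of the interval have $\alpha_j\ge8A^2/\varepsilon$. So some $W$ consecutive indices include none of them. By Lemma 4.4, the last of these indices satisfies $\omega_l\le1+8WA^2/\varepsilon^2=:\bar\omega$. □

We now come to the main estimate. Applying (15) twice would compare a product of two weights with $A_\tau^2$. On a short block, the first power of $A_\tau$ is enough.

**Lemma 4.7** *In the setting of Lemma 4.5, let $B=[l,e]\subset\mathcal I$, let $\emptyset\ne B'\subset\mathcal I$, and let $w\ge|B|+2\omega_l$. If*
$$K:=\min_{k\in B'}\sum_{i,j\in B}H_{ki}H_{ij}>14wA_\tau,$$
*then $\|v_{B'}\|\le\|v_B\|/2$.*

*Proof* Write $v:=v_B$, $v':=v_{B'}$, $A:=A_\tau$ and $a_i:=\sum_{j\in B}H_{ij}$. Let $\pi$ be the probability vector of $B$ in (3). Let $U^0$ be the orthogonal complement of $v$ in $U_B$.

By (3), $Q(v,v)/\|v\|^2=1+2\pi(Hv)$. Subtracting this from (16), we find that the trace of $Q$ on $U^0$ is
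$$|B|-1+2\sum_{j<l}\sum_{i\in B}H_{ij}(\chi^i_j-v_j\pi_i)-2\pi(a).$$
For fixed $j$, the nonnegative vectors $(\chi^i_j)_{i\in B}$ and $(v_j\pi_i)_{i\in B}$ have the same sum $v_j\le1$. By Lemma 4.1(b), the inner sum is therefore at most $m_{lj}$. So the trace lies in $[0,w-2\pi(a)]$, and
$$\pi(a)\le w/2,\qquad Q(u,u)\le w\|u\|^2\quad(u\in U^0). \tag{17}$$

For $g\in\{v,v'\}$, let $u_g$ be the orthogonal projection of $Hg$ onto $U^0$. Its value at $i\in B$ is $(Hg)_i-\pi(Hg)$. Since $0\le g\le\mathbf 1$, Lemma 4.1(b) and (17) give
$$(u_g)_i\ge\sum_{j\in B}H_{ij}g_j-\pi(a)-\omega_l\ge\sum_{j\in B}H_{ij}g_j-w.$$
An element of $U_B$ that is nonnegative on $B$ is nonnegative everywhere. Thus
$$u_g+wv\ge0,\qquad (u_v+wv)_i\ge a_i\quad(i\in B). \tag{18}$$

Suppose, to the contrary, that $\|v\|<2\|v'\|$. By (3), (18) and (15),
$$-\mathcal E(g,u_g+Hu_g)\le w\,\mathcal E(g,v+Hv)\le2wA\|g\|^2.$$
Using also (17), we obtain
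$$\begin{aligned}
\|u_g\|^2=\mathcal E(u_g,Hg)&=Q(u_g,g)-\mathcal E(g,u_g+Hu_g)\\
&\le\sqrt{wA}\,\|u_g\|\|g\|+2wA\|g\|^2.
\end{aligned}$$
Hence $\|u_g\|\le2\sqrt{wA}\,\|g\|$.

Finally, we use (3) for $B'$, then (18), and then the identity $\mathcal E(u_v,Hv')=\mathcal E(u_v,u_{v'})$:
$$\begin{aligned}
K\|v'\|^2&\le\mathcal E\bigl(v',(I+H)(u_v+wv)\bigr)\\
&=Q(u_v,v')-\mathcal E(u_v,u_{v'})+w\,\mathcal E(v',v+Hv)\\
&\le(2+4+1)\,wA\|v\|\|v'\|\le14wA\|v'\|^2.
\end{aligned}$$
This contradicts the assumption on $K$. □

**Lemma 4.8** *There are a moderate $M_0$ and a set $E\subset[0,N-1]$ with $|E|\le M_0$ such that*
$$\sum H_{Nk}H_{kj}\le M_0N,$$
*where the sum is over all $j,k\in[0,N-1]\setminus E$ with $j<k<j+W$.*

*Proof* Put $l_0:=0$. For each $n\ge1$ with $n\tau_0<N$, Lemma 4.6 gives $l_n\in((n-1)\tau_0,n\tau_0]$ with $\omega_{l_n}\le\bar\omega$. Define the blocks and numbers
$$B_n:=[l_n,\min\{(n+2)\tau_0,N-1\}],\qquad K_n:=\sum_{i,j\in B_n}H_{Ni}H_{ij},$$
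and let $w:=3\tau_0+2\bar\omega$. Each block has at most $3\tau_0$ elements, and each pair $j<k<j+W$ in $[0,N-1]$ lies in some block.

If $n'\ge n+4$, $k\in B_{n'}$ and $i\in B_n$, then $k-i\ge W$. By Lemmas 4.1(b) and 4.4, $|H_{ki}-H_{Ni}|\le(N^2\bar H)^{-1}$. Hence
$$\sum_{i,j\in B_n}H_{ki}H_{ij}\ge K_n-1.$$
Also, a block with $K_n>1$ contains an index with $\alpha_j\ge b/N\ge\varepsilon/N$. We apply Lemmas 4.7 and 4.5(b) to each residue class of $n$ modulo $4$. It follows that an interval of at most $\tau$ indices contains at most $4J$ blocks with $K_n>14wA_\tau+1$.

Let $y\ge1$ and $\tau:=\lceil y\rceil+3\tau_0$. Every block lies in one of the at most $1+N/y$ intervals of length $\tau$ that start at a multiple of $\lceil y\rceil$ in $[0,N-1]$. Since $wA_\tau/y$ is moderate, there is a moderate $M_1\ge1$ such that
$$\#\{n:K_n>M_1y\}\le M_1(1+N/y)\qquad\text{for all }y\ge1.$$

Let $E$ be the union of the blocks with $K_n>M_1N$. Then $|E|\le6M_1\tau_0$. There are at most $N$ other blocks, and their numbers $K_n$ sum to at most
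$$M_1N+M_1\int_1^NM_1(1+N/y)\,dy\le M_1^2N(2+\ln N).$$
This proves the lemma. □

We turn to rotations. Let $P(\mu)$ be the polynomial $x_N$ generated by (8) from $x_0=1$ and $r_j=\mu x_j$. If $|1-\mu|=1$, multiplication by $1-\mu$ is a rotation of $\mathbb C=\mathbb R^2$, which extends to a linear isometry of $\mathcal H$. Therefore
$$|\mu P(\mu)|\le R\qquad\text{whenever }|1-\mu|=1. \tag{19}$$
For an $N\times N$ matrix $Z$, put $\Phi(Z):=\sum_i\ln\bigl(1+\sigma_i(Z)^2/N\bigr)$.

**Lemma 4.9** *We have $P(\mu)=\det(I-\mu(X+\mathrm iY))$ with real symmetric $N\times N$ matrices $X$ and $Y$. Here $X$ is positive semidefinite, $\Phi(Y)$ is moderate, and some diagonal matrix with entries $\pm1$ commutes with $X$ and anticommutes with $Y$.*

*Proof* Restrict $H$ to the indices $0,\dots,N-1$, and let $h:=(H_{Nj})_{j<N}$. Since $\det(I+\mu H)=1$,
$$P(\mu)=1-\mu h^\top(I+\mu H)^{-1}\mathbf 1=\det\bigl(I-\mu(\mathbf 1h^\top-H)\bigr).$$

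Assume first that no $\beta_k$ vanishes. Put $\rho_k:=\beta_1\cdots\beta_k$ and $t_k:=\sum_{i=k}^{N-1}\rho_i=\rho_kp_{kN}$. Then
$$h_j-H_{kj}=t_{\max\{j,k\}}\,\alpha_j/\rho_j.$$
Let $\zeta_j:=\sqrt{\alpha_j/\rho_j}$ if $\rho_j>0$, and $\zeta_j:=\mathrm i\sqrt{\alpha_j/|\rho_j|}$ otherwise. In the determinant, we may replace $\mathbf 1h^\top-H$ by the symmetric matrix
$$X+\mathrm iY:=\bigl(\zeta_j\zeta_kt_{\max\{j,k\}}\bigr)_{j,k}.$$

Divide the indices into two classes by the sign of $\rho_j$. We have $t_j=\rho_jp_{jN}$ and $t_j-t_k=\rho_jp_{jk}$ for $j<k$, so $|t_j|$ is nonincreasing on each class. Within a class, the entries are thus $|\zeta_j||\zeta_k|\min\{|t_j|,|t_k|\}$, and they form a positive semidefinite matrix.

Between the classes, the entries are purely imaginary. For $j<k$ in different classes, $H_{kj}-h_j=\alpha_j|t_k/\rho_j|\ge0$ and $Y_{kj}^2=h_k(H_{kj}-h_j)$. So the matrix $\operatorname{diag}(\operatorname{sign}\rho_j)$ has the stated commutation properties, and
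$$Y_{kk}=0,\qquad Y_{kj}^2\le H_{Nk}\min\{H_{kj},m_{kj}\}\quad(j<k). \tag{20}$$
Up to this point we have used only (4) and (5). If some $\beta_k$ vanish, we replace them by $-\eta$ and let $\eta\downarrow0$. The classes stay fixed and the matrices stay bounded, so a subsequential limit has all the properties above.

Let $Y'$ be obtained from $Y$ by setting the rows and columns in $E$ to zero. By (20), (12) and Lemmas 4.4 and 4.8, the squares of the entries of $Y'$ sum to at most $2M_0N+1$. Moreover, $Y-Y'$ has rank at most $2M_0$, and $\sigma_1(Y)\le N\bar H$. By Lemma 2.3(a),
$$\Phi(Y)\le2M_0\ln(1+N\bar H^2)+2M_0+1,$$
which is moderate. □

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $0<\varepsilon\le b\le1$ and $\varepsilon\le1/4$. If the parameters satisfy (4)-(6), then the worst-case residual of Algorithm 3.1 satisfies*
$$R\ge\frac1{\sqrt N}\Bigl(\frac{\varepsilon}{\ln N}\Bigr)^{C}.$$

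*Proof* As before, we may assume that $R\le1$. Take $X$ and $Y$ from Lemma 4.9, and put $M:=\Phi(Y)$. We first show that $\Phi(X)$ is moderate.

Let
$$\Omega:=\{\nu:0<|\nu|<2,\ |\arg\nu|>\pi/3\},\qquad \theta:=\frac1{8\sqrt N},\qquad \mu=\mu(\nu):=\frac{2\theta\nu}{1+\theta\nu},$$
with arguments in $(-\pi,\pi]$. For $\nu\in\Omega$, we have $|\mu|\le6\theta$ and $|\arg\mu|>\pi/3-\arcsin\frac14>\pi/4$. Since $X$ is positive semidefinite, $\sigma_1((I-\mu X)^{-1})\le\sqrt2$. Consider the holomorphic function
$$g(\nu):=\frac{P(\mu)}{\det(I-\mu X)}=\det(I+Z),\qquad Z:=-\mathrm i\mu(I-\mu X)^{-1}Y.$$
By Lemma 4.9, $Z$ is similar to $-Z$. So Lemma 2.3(a) gives
$$|g(\nu)|^2=|\det(I-Z^2)|\le\prod_i\bigl(1+2\sigma_i(Y)^2/N\bigr)\le e^{2M}.$$

At $\nu=-1$, the number $\mu$ is negative and $I-\mu X$ is positive definite. Then $Z$ is similar to $\mathrm i$ times a real symmetric matrix, and so $|g(-1)|\ge1$. We apply Lemma 2.3(c) with $\Gamma=[\mathrm i/2,\mathrm i]$. It yields an absolute $\kappa>0$ and a point $\nu\in\Gamma$ with $|g(\nu)|\ge e^{-M/\kappa}$.

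At this point, $|1-\mu|=1$, and $t:=|\mu|^2=\mu+\bar\mu$ lies between $1/(128N)$ and $1/(16N)$. Let $\lambda_i$ be the eigenvalues of $X$. By (19),
$$\prod_i\bigl(1+t(\lambda_i^2-\lambda_i)\bigr)=\frac{|P(\mu)|^2}{|g(\nu)|^2}\le128Ne^{2M/\kappa}.$$
Each factor is at least $(1-t/2)(1+t\lambda_i^2/2)$, and $(1-t/2)^N\ge1/2$. Therefore
$$\Phi(X)\le256\sum_i\ln\Bigl(1+\frac{\lambda_i^2}{256N}\Bigr)\le256\bigl(\ln(256N)+2M/\kappa\bigr),$$
which is moderate.

Now let $z_1,\dots,z_N$ be the eigenvalues of $X+\mathrm iY$. We have $\sigma_{2i-1}(X+\mathrm iY)\le\sigma_i(X)+\sigma_i(Y)$, and $1+(x+y)^2\le(1+x^2)^2(1+y^2)^2$ for real $x,y$. By Lemma 2.3(a),
$$\sum_i\ln(1+|z_i|^2/N)\le\Phi(X+\mathrm iY)\le M':=4\Phi(X)+4\Phi(Y)+1.$$
Hence at most $2M'$ eigenvalues have $|z_i|^2>N$. The others satisfy
$$\sum|z_i^2-z_i|\le\sum(2|z_i|^2+1)\le5M'N. \tag{21}$$

As $\mu$ runs over the circle $|1-\mu|=1$, the number $t=|\mu|^2$ takes every value in $[0,4]$. Since $P$ has real coefficients, (19) gives
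$$R^2\ge t\,P(\mu)P(\bar\mu)=t\prod_i\bigl(1+t(z_i^2-z_i)\bigr).$$
Let $t_0:=1/(10M'N)$. By (21), for $0\le t\le t_0$, the factors with $|z_i|^2\le N$ have a product of modulus at least $1/2$. So the real polynomial
$$p(t):=t\prod_{|z_i|^2>N}\bigl(1+t(z_i^2-z_i)\bigr)$$
satisfies $|p|\le2R^2$ on $[0,t_0]$. Its degree is at most $3M'$, and $p'(0)=1$. Lemma 2.3(b) now gives
$$R^2\ge\frac{t_0}{36M'^2}=\frac1{360M'^3N}.$$
Since $M'$ is moderate, the theorem follows. □

**Remark 4.1** The dependence on $\varepsilon$ is polynomial. So $R\ge N^{-1/2-o(1)}$ still holds when $b$ and $\varepsilon$ depend on $N$, provided that $\varepsilon=N^{-o(1)}$.

**Remark 4.2** The operator $F=I-T$ is $\frac12$-cocoercive, hence monotone and Lipschitz. By case (iii) of Section 3, predetermined step sizes $\gamma_j\ge0$ and $\eta_j\ge\varepsilon$ cannot improve the last-iterate exponent $1/2$ of the extragradient method, even for cocoercive operators. In this range of step sizes, the speed-up found in [22] for biaffine problems thus has no counterpart for general monotone problems.

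## 5 Conclusions

In this article, we have determined the best worst-case residual of the last iterate of the directed KM iteration over all predetermined parameters satisfying (4)-(6). For fixed $\varepsilon$, it has order $N^{-1/2}$ up to logarithms, as for the plain KM iteration. For $b=1$ and even $N$, the same range attains $2/(N+1)$ on affine operators, so tests on affine problems can give the wrong exponent.

The theorem does not cover negative relaxation parameters, directed factors outside (5), or the corner removed by (6). It also does not cover adaptive or random parameters, averaged outputs, or the alternating updates of [21]. Our proof relies on the nonnegativity of the weights $H_{kj}$, which can fail without (4) and (5). We do not know whether the logarithmic factor is necessary.
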